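\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\nh}{\widehat{n}}
\newcommand{\vh}{\widehat{v}}
\newcommand{\ph}{\widehat{\phi}}
\newcommand{\ut}{\widetilde{u}}
\newcommand{\yt}{\widetilde{y}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\alg}{\mathsf{alg}}
\newcommand{\Reg}{\mathrm{Regret}_T(\psi)}
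\newcommand{\Rlog}{\mathcal{R}_{\log}}
\newcommand{\res}{\mathrm{res}_\pi}
\newcommand{\Otil}{\widetilde{O}}
\newcommand{\drcgd}{\textsc{Drc-Gd}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Analysis of Improper Learning for Non-Stochastic Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simchowitz, Singh and Hazan showed that gradient descent over disturbance response controllers has regret $\Otil(\sqrt T)$ on a known partially observed linear system and $\Otil(T^{2/3})$ on an unknown one. With strongly convex losses and semi-adversarial noise, the rates improve to $\mathrm{poly}(\log T)$ and $\Otil(\sqrt T)$. We derive all four guarantees, for the same algorithm and step sizes, from one deterministic inequality and two short probabilistic arguments.

The proof needs no smoothness, allows adaptively chosen losses, and removes the explicit dimension factor from the logarithmic bound. It also exposes a factor of the noise radius that was dropped from the explicit form of the fourth bound. We prove the corrected bound, and show by example that a correction is necessary.
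\end{abstract}

\section{Introduction}

Non-stochastic control asks a learner to steer a linear system nearly as well as the best controller in hindsight, when neither the disturbances nor the losses are known in advance. Under partial observation the system is
\begin{equation}\label{eq:lds}
x_{t+1}=A_\star x_t+B_\star u_t+w_t,\qquad y_t=C_\star x_t+e_t .
\end{equation}
The basic results for this model are due to \citet{ssh}, henceforth SSH. Their main result consists of four regret bounds for one algorithm, \drcgd{} (their Theorems 2--5). The hardest of these is the $\sqrt T$ bound for unknown systems. We give a short, self-contained proof of all four, based on two observations.
\begin{enumerate}
\item The learner's model reproduces the trajectory that was actually played. Its error on any other input sequence is therefore the model error applied to the \emph{difference of the inputs} (Lemma~\ref{lem:identity}). Strong convexity subtracts the square of this same difference from the regret. Completing the square makes the regret quadratic in the model error.
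\item Random noise is needed only to compare two quadratic functions of the comparator. After adding one coordinate, this comparison is a single matrix inequality, which holds for all comparators at once (Lemma~\ref{lem:excite}).
\end{enumerate}

\noindent\textbf{Organization:} Sections~\ref{sec:assumptions}--\ref{sec:results} give the assumptions, the parametrization, the algorithm and the theorems. Sections~\ref{sec:known}--\ref{sec:fastunknown} prove the theorems in turn. Appendix~\ref{app:compare} checks our statements against those of SSH and is not used in the proofs.

\subsection{Problem Setting}

\paragraph{Dynamical Model:} In \eqref{eq:lds} the state is $x_t\in\R^{d_x}$ with $x_1=0$, the input is $u_t\in\R^{d_u}$, and the output is $y_t\in\R^{d_y}$. Put $d_{\min}=\min\{d_u,d_y\}$ and $d_{\max}=\max\{d_u,d_y\}$. The horizon is $T\ge2$.

\paragraph{Interaction Model:} In round $t$ the learner sees $y_t$, picks $u_t$, and is then shown a loss $\ell_t$, which may depend on everything that has happened so far. Its total cost is $J_T(\alg)=\sum_{t\le T}\ell_t(y_t,u_t)$.

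\paragraph{Policy Regret:} A policy $\pi$, run on the same disturbances, produces $(y^\pi_t,u^\pi_t)$ and pays $J_T(\pi)=\sum_{t\le T}\ell_t(y_t^\pi,u_t^\pi)$ under the realized losses. The regret against a class $\Pi$ is $J_T(\alg)-\inf_{\pi\in\Pi}J_T(\pi)$.

\subsection{Contributions}

The rates in Table~\ref{tab:rates} are those of SSH; our contribution is the proof. For Theorem~\ref{thm:known} it is the usual argument in compact form. The substantial savings are in the other three theorems.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Losses and noise & Known system & Unknown system\\ \hline
Convex, adversarial & $\Otil(\sqrt T)$ (Theorem~\ref{thm:known}) & $\Otil(T^{2/3})$ (Theorem~\ref{thm:unknown})\\ \hline
Strongly convex, semi-adversarial & $\mathrm{poly}(\log T)$ (Theorem~\ref{thm:fastknown}) & $\Otil(\sqrt T)$ (Theorem~\ref{thm:fastunknown})\\ \hline
\end{tabular}
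\caption{Regret of \drcgd{} when the system and the benchmark decay geometrically.}\label{tab:rates}
\end{table}

For logarithmic regret, SSH develop a theory of gradient descent on conditionally strongly convex losses. It involves Toeplitz lower bounds, de-biasing of gradients, peeling, and a covering of the comparator class. Two lemmas in Section~\ref{sec:fastknown} replace it, and we never take the expectation of a loss or a gradient.

For $\sqrt T$ regret on unknown systems, SSH add an auxiliary sequence of ``true prediction'' losses. They prove that it is smooth and conditionally strongly convex, and analyze gradient descent on it with corrupted gradients. None of this is needed here, because we analyze gradient descent only on the losses it is actually given.

For estimation, the standard bound on singular values of a Gaussian matrix replaces both self-normalized martingales and concentration for matrices with dependent rows. That bound and Lieb's concavity theorem (Facts~\ref{fact:gauss} and~\ref{fact:lieb}) are the only results we import.

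\paragraph{A Correction.} We recover Theorems 2--4 of SSH as stated. We recover their Theorem 5 as stated when its step size parameter is at most the strong convexity modulus of the losses. In general it holds with one more factor of the noise radius, which their own proof also requires. Appendix~\ref{app:compare} gives a counterexample to the uncorrected bound. The dependence on $T$ is unaffected.

\subsection{Prior Work}

\paragraph{Non-stochastic control.} \citet{agarwal19a} introduced the problem, and \citet{agarwal19b} obtained logarithmic regret from stochastic excitation. \citet{hks} treated unknown fully observed systems. From them we take the view that the learner is running a known-system algorithm on a fictitious system. From SSH we take the algorithm, the corrected comparator of Section~\ref{sec:fastunknown}, and the idea of cancelling an error against a negative regret term. Lemmas~\ref{lem:size} and~\ref{lem:cov} are short versions of computations in their paper.

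\paragraph{Later developments.} \citet{sim20} obtains the fast rates under fully adversarial noise, using a second-order algorithm with a long sensitivity analysis. That work also measures curvature on signals rather than on parameters, as we do. \citet{kumar} remove memory truncation, \citet{ito} allow unbounded noise, and \citet{xu} treats general policy classes on known systems. We know of no shorter derivation of the four bounds for \drcgd.

\paragraph{Convex parametrization.} Lemma~\ref{lem:youla} is the classical parametrization of \citet{youla} and \citet{zames}. The algebra in Lemma~\ref{lem:identity} is that of model mismatch in internal model control \citep{imc}.

\paragraph{Online learning and concentration.} We use the telescoping argument of \citet{zinkevich} and \citet{hak}, and the movement argument of \citet{anava}. \citet{garber} proved logarithmic regret for gradient descent on losses that are curved only on subspaces. The supermartingale in Lemma~\ref{lem:excite} follows \citet{tropp11}, and splitting time into residue classes is a standard device that SSH also use.

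\paragraph{System identification.} Least squares estimation of Markov parameters was analyzed by \citet{oymak} and, under adversarial noise, by \citet{sbr}. Our exploration phase is long enough for a cruder argument.

\section{Assumptions and Regret Benchmark}\label{sec:assumptions}

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants. Signals vanish at times $t\le0$. A \emph{Markov operator} is a matrix sequence $F=(F^{[i]})_{i\ge0}$. Juxtaposition of operators and signals denotes convolution, so $(Fz)_t=\sum_iF^{[i]}z_{t-i}$. Let
\[
\psi_F(k)=\sum_{i\ge k}\|F^{[i]}\|_\op,\qquad \|F\|_1=\psi_F(0),
\]
and let $F_{<k}$ and $F_{\le k}$ be $F$ with all other lags set to zero. The norm $\|\cdot\|_1$ is submultiplicative. Applying $F$ multiplies each of $\max_{t\le T}\|z_t\|$ and $\sum_{t\le T}\|z_t\|$ by at most $\|F\|_1$.

The Markov operator $G$ of the system has $G^{[0]}=0$ and $G^{[i]}=C_\star A_\star^{i-1}B_\star$. \emph{Nature's $y$'s} are the outputs under zero input, $n_t=e_t+\sum_{s<t}C_\star A_\star^{t-s-1}w_s$. Every trajectory of \eqref{eq:lds} satisfies
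\begin{equation}\label{eq:io}
y=n+Gu .
\end{equation}

\begin{assumption}[Stability]\label{asm:stable}
$A_\star$ has spectral radius less than one. We put $R_G=1+\|G\|_1$.
\end{assumption}

\begin{assumption}[Losses]\label{asm:loss}
Each $\ell_t$ is convex. For all $v,v'\in\R^{d_y+d_u}$ and $b=\max\{1,\|v\|,\|v'\|\}$, we have $0\le\ell_t(v)\le Lb^2$ and $|\ell_t(v)-\ell_t(v')|\le Lb\|v-v'\|$.
\end{assumption}

\begin{assumption}[Noise]\label{asm:noise}
The disturbances are oblivious, hence independent of the learner's randomness, and $\|n_t\|\le W$ for all $t$, where $W\ge1$.
\end{assumption}

\begin{definition}[Benchmark]
A \emph{linear dynamic controller} $\pi$ plays $u_t=C_\pi s_t+D_\pi y_t$, where $s_1=0$ and $s_{t+1}=A_\pi s_t+B_\pi y_t$. Let $Q_\pi$ be its closed-loop Markov operator from $e$ to $u$, so that $u^\pi=Q_\pi e$ when $w=0$. For a non-increasing function $\psi$ tending to zero, $\Pi(\psi)$ is the class of all $\pi$ with $\psi_{Q_\pi}\le\psi$. We write $\Reg$ for the regret against $\Pi(\psi)$, and $R_\psi=\max\{1,\psi(0)\}$.
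\end{definition}

\section{Disturbance Response Control}\label{sec:drc}

Every benchmark policy is a linear filter of Nature's $y$'s.

\begin{lemma}\label{lem:youla}
For all disturbances, $u^\pi=Q_\pi n$.
\end{lemma}
\begin{proof}
Since $G^{[0]}=0$, equation \eqref{eq:io} and the controller determine $(y^\pi,u^\pi)$ recursively from $n$. So we may replace $(w,e)$ by $(0,n)$, which has the same Nature's $y$'s. The claim is now the definition of $Q_\pi$.
\end{proof}

Suppose that a learner with a model $\Gh$ has played $u$ and seen $y$. Write $\Delta=G-\Gh$. The learner estimates $n$ by
\begin{equation}\label{eq:nhat}
\nh=y-\Gh u=n+\Delta u .
\end{equation}
It predicts that a filter $M$, called a \emph{disturbance response controller}, would have produced the inputs $\ut=M\nh$ and the outputs $\yt=\nh+\Gh\ut$. The next lemma compares this prediction with the true trajectory of a benchmark policy.

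\begin{lemma}[Mismatch Identity]\label{lem:identity}
Let $Q=Q_\pi$ and $r=u-\ut$. Then
\[
u^\pi-\ut=(Q-M-Q\Delta M)\nh-Q\Delta r,\qquad y^\pi-\yt=G(u^\pi-\ut)-\Delta r .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:nhat}, $n=\nh-\Delta\ut-\Delta r$. Substitute this into $u^\pi=Qn$ and $y^\pi=n+Gu^\pi$.
\end{proof}

We call $\res(M)=\|Q_\pi-M-Q_\pi\Delta M\|_1$ the \emph{residual} of $M$. It will be made small by the choice of $M$. Every other error term contains the product $\Delta r$.

\section{Algorithmic Description \& Main Results}\label{sec:results}

Fix integers $m,h\ge1$ and a radius $R\ge R_\psi$. Let $\calM$ be the set of operators $M$ with $M=M_{<m}$ and $\|M\|_1\le R$. We also regard $M$ as the matrix $[M^{[0]}\ \cdots\ M^{[m-1]}]\in\R^{d_u\times md_y}$. Stack $n_t,\dots,n_{t-m+1}$ into a vector $\phi_t$, and define $\ph_t$ from $\nh$ in the same way. Then $(M\nh)_t$ is the matrix--vector product $M\ph_t$. The \emph{counterfactual loss} is
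\[
f_t(M)=\ell_t(\vh_t(M)),\qquad \vh_t(M)=\Big(\nh_t+\sum_{i=1}^h\Gh^{[i]}M\ph_{t-i},\ M\ph_t\Big).
\]

\paragraph{Algorithm (\drcgd{} of SSH):}
\begin{enumerate}
\item If the system is known, set $N=0$ and $\Gh=G$. Otherwise play independent $u_t\sim\mathcal N(0,I)$ for $t\le N$, and let $\Gh$ minimize $\sum_{t=h+1}^N\|y_t-(\Gh u)_t\|^2$ among operators supported on lags $1,\dots,h$.
\item Define $\nh$ at all times by \eqref{eq:nhat}, and pick any $M_{N+1}\in\calM$. For $t=N+1,\dots,T$, play $u_t=M_t\ph_t$, take $g_t\in\partial f_t(M_t)$, and let $M_{t+1}$ be the Frobenius projection of $M_t-\eta_tg_t$ onto $\calM$.
\end{enumerate}

Assumptions~\ref{asm:stable}--\ref{asm:noise} are in force throughout. The scales of a loss, a gradient and a controller will be
\[
\Lambda=LR_G^2R^2W^2,\qquad \Gamma=\sqrt m\,\Lambda/R,\qquad D=\sqrt{d_{\min}}\,R .
\]
If $\psi$ and $\psi_G$ decay geometrically, the theorems below allow $m$ and $h$ of order $\log T$, which gives Table~\ref{tab:rates}.

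\subsection{Main Results for Non-Stochastic Control}

\begin{theorem}[Known System]\label{thm:known}
Let the system be known, $\psi_G(h+1)\lesssim R_G/T$ and $\psi(m)\lesssim R/T$. With $\eta_t=\eta=\sqrt{d_{\min}}/(4LhW^2R_G^2\sqrt{2mT})$,
\[
\Reg\lesssim\Lambda h\sqrt{d_{\min}mT}.
\]
\end{theorem}

For unknown systems, put $C_\delta=\sqrt{d_{\max}+\log(1/\delta)+\log(1+W)}$ and $K=h^{3/2}RWC_\delta$.

\begin{condition}\label{cond:explore}
$0<\delta<1/T$, $RW\ge\sqrt{d_u+\log(1/\delta)}$, and $T\ge cK^2$ for a large enough universal constant $c$.
\end{condition}

\begin{theorem}[Unknown System]\label{thm:unknown}
Suppose that Condition~\ref{cond:explore} holds, $\psi_G(h+1)\le1/\sqrt T$ and $\psi(m)\le R/\sqrt T$. With the step size of Theorem~\ref{thm:known} and any $N\ge(KT)^{2/3}$, with probability at least $1-\delta$,
\[
\Reg\lesssim\Lambda\big(N+h\sqrt{d_{\min}mT}\big).
\]
\end{theorem}

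\subsection{Fast Rates under Strong Convexity \& Semi-Adversarial Noise}

\begin{assumption}[Strong Convexity]\label{asm:sc}
Each $\ell_t$ is $\lambda$-strongly convex, with $\lambda>0$.
\end{assumption}

\begin{assumption}[Semi-Adversarial Noise]\label{asm:semi}
Each $w_t$ and each $e_t$ is a fixed vector plus a mean-zero random vector. These random vectors are mutually independent, and their covariances are at least $\sigma_w^2I$ and $\sigma_e^2I$ respectively.
\end{assumption}

Let $\sigma_C^2$ be the least eigenvalue of $C_\star C_\star^\top$. As in SSH, put $\alpha_f=\lambda\big(\sigma_e^2+\sigma_w^2\sigma_C^2/(1+\|A_\star\|_\op^2)^2\big)$.

\begin{theorem}[Logarithmic Regret for Known System]\label{thm:fastknown}
Let the system be known and let Assumptions~\ref{asm:sc} and~\ref{asm:semi} hold. Suppose that $h\le m$, $\psi_G(h+1)\le R_G/T$, $\psi(m)\le R/T$ and $0<\alpha\le\alpha_f$. With $\eta_t=3/(\alpha t)$ and any $\delta\in(0,1)$, with probability at least $1-\delta$,
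\[
\Reg\lesssim\Rlog:=\frac{m\Gamma^2}{\alpha}\log\frac T\delta=\frac{L^2m^2W^4R_G^4R^2}{\alpha}\log\frac T\delta .
\]
\end{theorem}

\begin{theorem}[$\sqrt T$-Regret for Unknown System]\label{thm:fastunknown}
Let Assumptions~\ref{asm:sc} and~\ref{asm:semi} and Condition~\ref{cond:explore} hold. Suppose that $m\ge3h$, $R\ge2R_\psi$, $\psi_G(h+1)\le1/T$, $\psi(\lfloor m/2\rfloor-h)\le R/T$ and $0<\alpha\le\alpha_f$. With $\eta_t=12/(\alpha t)$ and any $N\ge KR_G\sqrt{TL/\lambda}$, with probability at least $1-\delta$,
\[
\Reg\lesssim\Rlog+\Lambda N .
\]
For the least such $N$, the second term is of order $Lh^{3/2}R_G^3R^3W^3C_\delta\sqrt{TL/\lambda}$.
\end{theorem}

\section{Analysis for Known System}\label{sec:known}

This section is deterministic. We allow an inexact model, so that the same inequality serves all four theorems. Put $\epsilon=\|\Delta\|_1$, and set $\lambda=0$ when the losses are only convex.

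\begin{condition}[Accurate Model]\label{cond:model}
$N<T$, $\epsilon\le1/(4R)$, $\psi_{\Gh}(h+1)\lesssim R_G/T$, and $\|u_t\|\le4RW$ for $t\le N$.
\end{condition}

In Theorems~\ref{thm:known} and~\ref{thm:fastknown} this condition holds with $N=0$ and $\epsilon=0$. Sums over $t>N$ end at $T$, and $S=\sum_{t>N}\eta_t$.

\begin{lemma}[Magnitudes]\label{lem:size}
Under Condition~\ref{cond:model}, for all $t\le T$,
\[
\|u_t\|\le4RW,\qquad\|\nh_t-n_t\|\le4RW\epsilon,\qquad\|\nh_t\|\le2W .
\]
For $\pi\in\Pi(\psi)$ and $M\in\calM$, the points $(y_t,u_t)$, $(y^\pi_t,u^\pi_t)$ and $\vh_t(M)$ lie in a ball on which $\ell_t$ is $O(\Lambda)$ and $O(LR_GRW)$-Lipschitz. Moreover $\|M\|_\fro\le D$, $\|g_t\|_\fro\lesssim\Gamma$, and for all $i\ge1$,
\begin{equation}\label{eq:move}
\sum_{t=N+1}^{T-i}\|M_{t+i}-M_t\|_\fro\lesssim i\,\Gamma S .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $\|u_s\|\le4RW$ for $s<t$. Since $\Delta^{[0]}=0$, equation \eqref{eq:nhat} gives $\|\nh_s-n_s\|\le4RW\epsilon\le W$ for $s\le t$. Hence $\|u_t\|\le2RW$ if $t>N$, and the first display follows by induction.

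As $\|\Gh\|_1\le R_G$ and $\|Q_\pi\|_1\le R$, the three points have norm $O(R_GRW)$, and Assumption~\ref{asm:loss} gives the bounds on $\ell_t$. The linear part of $\vh_t$ has norm $O(R_G\sqrt m\,W)$, so $\|g_t\|_\fro\lesssim\Gamma$ by the chain rule. Also $\|M\|_\fro\le\sqrt{d_{\min}}\|M\|_1$. Finally, projection is nonexpansive, so $\|M_{t+1}-M_t\|_\fro\lesssim\eta_t\Gamma$, which gives \eqref{eq:move}.
\end{proof}

For $M\in\calM$, recall that $r=u-M\nh$, and define
\[
E(M)=\sum_{t>N}\|r_t\|^2,\qquad\Phi(M)=\sum_{t>N}\frac{\|M_t-M\|_\fro^2-\|M_{t+1}-M\|_\fro^2}{2\eta_t}.
\]
We split the regret at the predicted cost of $M$.

\begin{proposition}[Regret Inequality]\label{prop:main}
Under Condition~\ref{cond:model}, for all $M\in\calM$ and $\pi\in\Pi(\psi)$,
\begin{align}
J_T(\alg)-\sum_{t>N}f_t(M)&\le\Phi(M)-\frac\lambda2E(M)+O\big(h\Gamma^2S+\Lambda(N+h)\big),\label{eq:learn}\\
\sum_{t>N}f_t(M)-J_T(\pi)&\lesssim\Lambda\Big(1+N+\frac TR\,\res(M)+\frac\epsilon W\sqrt{TE(M)}\Big).\label{eq:transfer}
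\end{align}
\end{proposition}
\begin{proof}
\emph{Gradient descent.} For $t>N$, the input component of $\vh_t(M_t)-\vh_t(M)$ is $r_t$. Since $\vh_t$ is affine and $\ell_t$ is $\lambda$-strongly convex,
\[
f_t(M_t)-f_t(M)\le\langle g_t,M_t-M\rangle-\tfrac\lambda2\|r_t\|^2 .
\]
Expanding $\|M_{t+1}-M\|_\fro^2\le\|M_t-\eta_tg_t-M\|_\fro^2$ and summing gives $\sum_{t>N}\langle g_t,M_t-M\rangle\le\Phi(M)+O(\Gamma^2S)$.

\emph{Memory.} The first $N+h$ rounds cost $O(\Lambda(N+h))$. For $t>N+h$, the points $(y_t,u_t)$ and $\vh_t(M_t)$ have the same input component. Since $y=\nh+\Gh u$ exactly, their output components differ by
\[
\sum_{i=1}^h\Gh^{[i]}(M_{t-i}-M_t)\ph_{t-i}+\sum_{i>h}\Gh^{[i]}u_{t-i}.
\]
By \eqref{eq:move}, the norms of these differences sum to $O(R_G\sqrt m\,Wh\Gamma S+R_GRW)$. Multiplying by the Lipschitz constant gives $J_T(\alg)-\sum_{t>N}f_t(M_t)\lesssim h\Gamma^2S+\Lambda(N+h)$. This proves \eqref{eq:learn}.

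\emph{Mismatch.} The point $\vh_t(M)$ is within $O(R_GRW/T)$ of $(\yt_t,\ut_t)$, because it omits only the lags of $\Gh$ beyond $h$. So Lemma~\ref{lem:identity} gives
\[
\sum_{t\le T}\|\vh_t(M)-(y_t^\pi,u_t^\pi)\|\lesssim R_G\Big(RW+TW\res(M)+R\epsilon\sum_{t\le T}\|r_t\|\Big).
\]
By Lemma~\ref{lem:size} and Cauchy--Schwarz, $\sum_{t\le T}\|r_t\|\le6RWN+\sqrt{TE(M)}$. Multiply by the Lipschitz constant and use $R\epsilon\le1$ and $\ell_t\ge0$ to obtain \eqref{eq:transfer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
Given $\pi$, take $M=(Q_\pi)_{<m}\in\calM$. Then $\res(M)\le\psi(m)+R^2\epsilon$, $E(M)\le16R^2W^2T$ and $\Phi(M)\le2D^2/\eta$. Since $\eta\asymp D/(h\Gamma\sqrt T)$, both $D^2/\eta$ and $h\Gamma^2S$ are $O(hD\Gamma\sqrt T)$. Adding \eqref{eq:learn} and \eqref{eq:transfer} shows that, under Condition~\ref{cond:model},
\begin{equation}\label{eq:slow}
\Reg\lesssim\Lambda\Big(h\sqrt{d_{\min}mT}+N+\frac{T\psi(m)}R+R\epsilon T\Big).
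\end{equation}
Now put $N=0$ and $\epsilon=0$.
\end{proof}

\section{Analysis for Unknown System}\label{sec:unknown}

\subsection{Estimation of Markov Operators}

\begin{fact}[{\citealp[Theorem II.13]{ds}}]\label{fact:gauss}
Let $X$ be an $a\times b$ matrix with independent standard Gaussian entries, and let $s\ge0$. The bound $\|X\|_\op\le\sqrt a+\sqrt b+s$ fails with probability at most $e^{-s^2/2}$. If $a\ge b$, the same holds for the bound $\sigma_{\min}(X)\ge\sqrt a-\sqrt b-s$.
\end{fact}

\begin{lemma}[Least Squares]\label{lem:ls}
Suppose that Condition~\ref{cond:explore} holds, $\psi_G(h+1)\le1/\sqrt T$, and $N\ge c_0K^2$ for a large enough universal $c_0$. With probability at least $1-\delta/2$, all exploratory inputs have norm at most $4RW$ and, if $N<T$, Condition~\ref{cond:model} holds with $R\epsilon\lesssim K/\sqrt N$.
\end{lemma}
\begin{proof}
Condition on the disturbances. We apply Fact~\ref{fact:gauss} at most $3T$ times with $s^2=6\log(1/\delta)$, so the total failure probability is at most $3T\delta^3\le\delta/2$. First, every exploratory input has norm at most $4\sqrt{d_u+\log(1/\delta)}\le4\min\{RW,C_\delta\}$.

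Let $N<T$. Let $U_i$, $Y$ and $Z$ be the matrices whose rows, for $h<t\le N$, are $u_{t-i}$, $n_t$ and $\sum_{j>h}G^{[j]}u_{t-j}$. Put $U=[U_1\ \cdots\ U_h]$. Rows of $U$ in one residue class modulo $h$ involve disjoint inputs. They therefore form a standard Gaussian matrix with $hd_u$ columns and at least $N/(2h)$ rows. Since $N\ge c_0h^2C_\delta^2$, its least singular value is at least $\frac12\sqrt{N/h}$. Summing over the $h$ classes gives $U^\top U\succeq\frac N4I$.

By \eqref{eq:io}, the least squares error is
\[
-[\Delta^{[1]}\ \cdots\ \Delta^{[h]}]^\top=(U^\top U)^{-1}U^\top(Y+Z).
\]
We have $\|Z\|_\op\le\sqrt N\cdot4C_\delta/\sqrt T\le4C_\delta$. Let the columns of $V$ be an orthonormal basis of the range of $Y$. Then $U_i^\top V$ is standard Gaussian with $d_u$ rows and at most $d_y$ columns, so
\[
\|U_i^\top Y\|_\op\le\|U_i^\top V\|_\op\|Y\|_\op\lesssim C_\delta W\sqrt N .
\]
The error thus has operator norm at most
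\[
\frac{4\sqrt h}N\max_i\|U_i^\top Y\|_\op+\frac2{\sqrt N}\|Z\|_\op\lesssim\frac{\sqrt h\,WC_\delta}{\sqrt N}.
\]
Summing over the $h$ blocks and adding $\psi_G(h+1)$ gives $R\epsilon\lesssim K/\sqrt N$. Hence $R\epsilon\le1/4$ when $c_0$ is large. Finally, $\psi_{\Gh}(h+1)=0$.
\end{proof}

\subsection{Regret Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Since $N\ge(KT)^{2/3}\ge c^{2/3}K^2$, Lemma~\ref{lem:ls} applies. If $N\ge T$, the learner only explores, and the bound on its inputs gives $J_T(\alg)\lesssim\Lambda T\le\Lambda N$. Otherwise apply \eqref{eq:slow}, with $T\psi(m)/R\le\sqrt T$ and $R\epsilon T\lesssim KT/\sqrt N\le N$.
\end{proof}

\section{Logarithmic Regret for Known System}\label{sec:fastknown}

With step sizes proportional to $1/t$, the term $\Phi(M)$ grows like $\sum_t\|M_t-M\|_\fro^2$. We show that the negative term in \eqref{eq:learn} more than pays for it. Assumptions~\ref{asm:sc} and~\ref{asm:semi} hold from now on.

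Let $\calF_t$ be generated by all exploratory inputs and by the disturbances and losses up to time $t$. Then $\phi_t$ and $M_{t+1}$ are $\calF_t$-measurable, and later disturbances are independent of $\calF_t$. Put
\[
\sigma^2=\sigma_e^2+\sigma_w^2\sigma_C^2/(1+\|A_\star\|_\op)^2 .
\]

\begin{lemma}[Covariance]\label{lem:cov}
For $1\le t\le T-m$, we have $\Exp[\phi_{t+m}\phi_{t+m}^\top\mid\calF_{t-1}]\succeq\sigma^2I$.
\end{lemma}
\begin{proof}
Fix $a=(a_0,\dots,a_{m-1})\in\R^{md_y}$. For $0\le i<m$, the coefficient of $e_{t+m-i}$ in $a^\top\phi_{t+m}$ is $a_i$, and that of $w_{t+m-i-1}$ is $b_i=\sum_{j\le i}(C_\star A_\star^{i-j})^\top a_j$. By independence, the conditional variance is at least $\sigma_e^2\|a\|^2+\sigma_w^2\|b\|^2$. Since $C_\star^\top a_i=b_i-A_\star^\top b_{i-1}$ with $b_{-1}=0$, we have $\sigma_C\|a\|\le(1+\|A_\star\|_\op)\|b\|$.
\end{proof}

We record some relations among the parameters. Taking traces in the case $m=1$ gives $d_y\sigma^2\le W^2$. For a unit vector $v$, we have $\lambda\le\ell_t(v)+\ell_t(-v)-2\ell_t(0)\le2L$. Also $(1+x)^2\le\frac32(1+x^2)^2$ for all real $x$. Hence any $0<\alpha\le\alpha_f$ satisfies
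\begin{equation}\label{eq:params}
\alpha\le\tfrac32\lambda\sigma^2\le3LW^2/d_y,\qquad\alpha D^2\lesssim\Lambda,\qquad m^2d_y\Lambda\log(T/\delta)\lesssim\Rlog .
\end{equation}

The comparator is chosen in hindsight, so we need a version of Lemma~\ref{lem:cov} that holds along the realized trajectory for all $M$ together. We use the following form of Lieb's concavity theorem.

\begin{fact}[{\citealp{lieb}; \citealp[Corollary 3.3]{tropp12}}]\label{fact:lieb}
For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $X$, we have $\Exp\tr\exp(H+X)\le\tr\exp(H+\log\Exp e^X)$.
\end{fact}

\begin{lemma}[Uniform Excitation]\label{lem:excite}
Suppose that $md_y\le T$. Let $M_t$, for $N<t\le T$, be any $\calF_{t-1}$-measurable matrices with $\|M_t\|_\fro\le D$. With probability at least $1-\delta/2$, every $M$ with $\|M\|_\fro\le D$ satisfies
\[
\frac34\sigma^2\sum_{t=N+1}^{T-m}\|M_t-M\|_\fro^2\le\sum_{t=N+1}^{T-m}\|(M_t-M)\phi_{t+m}\|^2+O\Big(m^2D^2W^2\log\frac T\delta\Big).
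\]
\end{lemma}
\begin{proof}
Consider pairs $z=(s,Z)\in\R\times\R^{d_u\times md_y}$, a space of dimension $p=1+md_ud_y$. Define a symmetric $p\times p$ matrix $P_t$ by
\[
z^\top P_tz=\frac{\|(sM_t/D-Z)\phi_{t+m}\|^2}{2mW^2}.
\]
Then $P_t$ is $\calF_{t+m}$-measurable and $0\preceq P_t\preceq I$. Let $\bar P_t=\Exp[P_t\mid\calF_{t-1}]$. Since $\log x\le x-1$, and $e^{-x/2}\le1-\frac38x$ on $[0,1]$,
\[
\log\Exp[e^{-P_t/2}\mid\calF_{t-1}]\preceq-\tfrac38\bar P_t .
\]

Let $t_1<t_2<\cdots$ be the times of $(N,T-m]$ in one residue class modulo $m+1$, and let $H_j=\sum_{i\le j}(\frac38\bar P_{t_i}-\frac12P_{t_i})$. The matrix $H_{j-1}+\frac38\bar P_{t_j}$ is $\calF_{t_j-1}$-measurable. So Fact~\ref{fact:lieb} and the monotonicity of $\tr\exp$ give
\[
\Exp\tr e^{H_j}\le\Exp\tr e^{H_{j-1}}\le\dots\le p .
\]
Apply Markov's inequality to the last $H_j$ of each class and add the $m+1$ bounds. With probability at least $1-\delta/2$,
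\[
\frac34\sum_t\bar P_t\preceq\sum_tP_t+2(m+1)\log\frac{2(m+1)p}{\delta}\cdot I .
\]
Evaluate both sides at $z=(D,M)$, which has $\|z\|^2\le2D^2$, and multiply by $2mW^2$. By Lemma~\ref{lem:cov}, $2mW^2z^\top\bar P_tz\ge\sigma^2\|M_t-M\|_\fro^2$ for all $M$. This proves the lemma when $d_u\le T(T+1)$, since then $\log p\lesssim\log T$.

For larger $d_u$, apply Gram--Schmidt to the columns of $M_{N+1},\dots,M_T,M$, in this order, and write each matrix in the resulting basis. At most $T(T+1)$ rows are needed, and all norms in the statement are preserved. The new coordinates of $M_t$ depend only on $M_{N+1},\dots,M_t$, so the case already proved applies.
\end{proof}

\begin{proposition}\label{prop:fast}
Let $h\le m$, $0<\alpha\le\alpha_f$ and $\eta_t=3/(\alpha t)$. With probability at least $1-\delta/2$, Condition~\ref{cond:model} implies that for all $M\in\calM$ and $\pi\in\Pi(\psi)$,
\begin{align}
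J_T(\alg)-\sum_{t>N}f_t(M)&\le-\frac\lambda8E(M)+O\big(\Rlog+\Lambda N+\Lambda R^2\epsilon^2T\big),\label{eq:fastlearn}\\
J_T(\alg)-J_T(\pi)&\lesssim\Rlog+\Lambda\Big(N+\frac TR\,\res(M)+\frac L\lambda R_G^2R^2\epsilon^2T\Big).\label{eq:fast}
\end{align}
\end{proposition}
\begin{proof}
Summation by parts gives
\[
\Phi(M)\le\frac\alpha6\Big(4ND^2+\sum_{t>N}\|M_t-M\|_\fro^2\Big).
\]
If $md_y>T$, then \eqref{eq:params} already gives $\Phi(M)\lesssim\Lambda T\lesssim\Rlog$. Otherwise, bound each of the last $m$ summands by $4D^2$ and apply Lemma~\ref{lem:excite} to the rest. By \eqref{eq:params} and $\lambda D^2W^2\lesssim d_y\Lambda$,
\[
\Phi(M)\le\frac\lambda3\sum_{t=N+1}^{T-m}\|(M_t-M)\phi_{t+m}\|^2+O(\Rlog+\Lambda N).
\]
Now write
\[
(M_t-M)\phi_{t+m}=r_{t+m}+\underbrace{(M_t-M_{t+m})\phi_{t+m}}_{a_t}+\underbrace{(M_{t+m}-M)(\phi_{t+m}-\ph_{t+m})}_{b_t}.
\]
The squared norm of this vector is at most $\frac98\|r_{t+m}\|^2+18\|a_t\|^2+18\|b_t\|^2$. We have $\|a_t\|^2\le2RW\cdot\sqrt m\,W\|M_t-M_{t+m}\|_\fro$, so \eqref{eq:move} gives $\lambda\sum_t\|a_t\|^2\lesssim m\Gamma^2S\lesssim\Rlog$. Lemma~\ref{lem:size} gives $\|b_t\|\le8R^2W\epsilon$. In both cases, therefore,
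\[
\Phi(M)\le\tfrac38\lambda E(M)+O\big(\Rlog+\Lambda N+\Lambda R^2\epsilon^2T\big).
\]
Since $h\Gamma^2S+\Lambda h\lesssim\Rlog$, inserting this in \eqref{eq:learn} proves \eqref{eq:fastlearn}.

Finally, add \eqref{eq:transfer} to \eqref{eq:fastlearn}. Completing the square in the two terms that contain $E(M)$ gives
\[
O\Big(\frac{\Lambda\epsilon\sqrt T}W\Big)\sqrt{E(M)}-\frac\lambda8E(M)\lesssim\frac{\Lambda^2\epsilon^2T}{\lambda W^2}=\Lambda\frac L\lambda R_G^2R^2\epsilon^2T .
\]
As $L/\lambda\ge1/2$, this proves \eqref{eq:fast}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fastknown}]
Apply \eqref{eq:fast} with $N=0$, $\epsilon=0$ and $M=(Q_\pi)_{<m}$. Then $\res(M)\le\psi(m)\le R/T$, and $\Lambda\lesssim\Rlog$ by \eqref{eq:params}.
\end{proof}

\section{\texorpdfstring{$\sqrt T$}{Square-Root}-Regret for Unknown System under Strong Convexity}\label{sec:fastunknown}

It remains only to find a comparator whose residual is quadratic in $\epsilon$. The residual vanishes at $(I+Q_\pi\Delta)^{-1}Q_\pi$, so we keep the first two terms of its Neumann series.

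\begin{proof}[Proof of Theorem~\ref{thm:fastunknown}]
Since $N\ge K\sqrt{T/2}\ge\sqrt{c/2}\,K^2$, Lemma~\ref{lem:ls} applies. As in the proof of Theorem~\ref{thm:unknown}, we may assume that $N<T$. Use Proposition~\ref{prop:fast} with $\alpha/4$ in place of $\alpha$. With probability at least $1-\delta$, both \eqref{eq:fast} and $R\epsilon\lesssim K/\sqrt N$ hold.

Fix $\pi\in\Pi(\psi)$, and put $Q=Q_\pi$, $Q_0=Q_{<\lfloor m/2\rfloor-h}$ and $\Delta_0=\Delta_{\le h}$. The hypotheses give $\|Q\|_1\le R/2$, $\|Q-Q_0\|_1\le R/T$ and $\|\Delta-\Delta_0\|_1\le1/T$. Take
\[
M=Q_0-Q_0\Delta_0Q_0 .
\]
This operator is supported on lags below $m$, and $\|M\|_1\le R/2+R^2\epsilon/4\le R$. So $M\in\calM$. Moreover,
\[
Q-M-Q\Delta M=(Q-Q_0)+(Q_0\Delta_0-Q\Delta)Q_0+Q\Delta Q_0\Delta_0Q_0,
\]
which gives $\res(M)\lesssim R^2/T+R^3\epsilon^2$. By \eqref{eq:fast},
\[
J_T(\alg)-J_T(\pi)\lesssim\Rlog+\Lambda\Big(N+R+\frac{LR_G^2K^2T}{\lambda N}\Big)\lesssim\Rlog+\Lambda N,
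\]
where the last step uses $R\le K\le N$ and the assumed lower bound on $N$.
\end{proof}

\section{Concluding Remarks}

All four bounds come from Proposition~\ref{prop:main}, and both fast rates come from its term $-\frac\lambda2E(M)$. Three quarters of this term pay for the decreasing step sizes, and the last quarter pays for the model error. Only the first payment uses random noise. This is why the $\sqrt T$ term in Theorem~\ref{thm:fastunknown} does not involve $\sigma_w$ or $\sigma_e$.

We have treated stable systems, the setting of the main theorems of SSH. We have not reproved the extensions in their appendix to systems run with a stabilizing controller. There the learned input is no longer a component of the argument of the loss, so the curvature step needs an additional argument.

\appendix
\section{Comparison with the Original Statements \& a Lower Bound}\label{app:compare}

\subsection{Comparison with the Original Statements}

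Our $n,W,R,R_G,\lambda$ are the $\mathbf y^{\mathrm{nat}},R_{\mathrm{nat}},R_{\calM},R_{G_\star},\alpha_{\mathrm{loss}}$ of SSH. Let $\beta$ be their smoothness constant. The hypotheses of each of their theorems imply our conditions on $m,h,R,T$ and $\delta$.

\paragraph{Their Theorem 2} is Theorem~\ref{thm:known}.

\paragraph{Their Theorem 3} takes $N=(Th^2RWC_\delta)^{2/3}\ge(KT)^{2/3}$, also assumes $T\ge d_{\min}m^3$, and asserts regret $O(\Lambda N)$. Since $C_\delta^2\ge d_{\min}$, we have $N^6\ge T^4h^6C_\delta^4\ge h^6(d_{\min}mT)^3$. So the assertion follows from Theorem~\ref{thm:unknown}.

\paragraph{Their Theorem 4} asserts a bound that is at least $md_{\min}\Rlog$, so it follows from Theorem~\ref{thm:fastknown}.

\paragraph{Their Theorem 5} adds $\Lambda N_0$ to that bound, where
\[
N_0=mh^2R_GRWC_\delta\sqrt{T\Big(1+\frac L\alpha+\frac{\beta^2}{\alpha L}\Big)}.
\]
We read its hypothesis ``$\alpha\ge\alpha_f$'' as $\alpha\le\alpha_f$, which is what its proof uses. That proof takes $N=\sqrt mN_0$ and ends with $\sqrt m\Lambda N_0$. If $\alpha\le\lambda$, then Theorem~\ref{thm:fastunknown} allows both $N=N_0$ and $N=\sqrt mN_0$, and gives both bounds.

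For general $\alpha\le\alpha_f$, equation \eqref{eq:params} gives $L/\lambda\le\frac32W^2L/\alpha$. So Theorem~\ref{thm:fastunknown} allows $N=2WN_0$ and gives the bound with $W^4$ in place of $W^3$. The original argument needs this factor too. Its final step substitutes for the squared estimation error, which is proportional to $W^2/N$, and omits the $W^2$. Restoring it and rebalancing $N$ multiplies their $\sqrt T$ term by $W$.

\subsection{A Lower Bound}

The omission cannot be repaired by a better proof.

\begin{proposition}
For all large integers $W$, there is an instance satisfying the hypotheses of Theorem 5 of SSH, with $\alpha=\alpha_f$, on which their stated bound is $O(W^9\sqrt{\log W})$, while \drcgd{} with $N\asymp N_0$ has regret $\gtrsim W^{11}/\sqrt{\log W}$ with probability at least $1/2$.
\end{proposition}
\begin{proof}
Take the scalar system with $A_\star=B_\star=C_\star=0$ and $w=0$. Let the $e_t$ be independent and uniform on $\{0,W\}$, and let $\ell_t(y,u)=y^2+u^2/W^2$. Then $L=\beta=2$, $\lambda=2/W^2$, $\sigma_e=W/2$ and $\alpha_f=1/2$. Set $T=W^{12}$, $\delta=T^{-2}$, $h=1$, $m=4$, $R=2$ and $\psi(k)=T^{-k}$. The hypotheses hold, with $\Lambda\asymp W^2$ and $N\asymp W^7\sqrt{\log W}$, so the stated bound is as claimed. The zero controller is optimal, and $\Reg=\sum_tu_t^2/W^2$.

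The estimate is $g=\Gh^{[1]}=\sum_{t=2}^Ne_tu_{t-1}/\sum_{t=2}^Nu_{t-1}^2$, and $\epsilon=|g|$. Given $e$, the numerator is Gaussian. By the law of large numbers, $\sqrt Ng/W$ therefore converges in law to $\mathcal N(0,1/2)$ as $W\to\infty$. Under Condition~\ref{cond:model}, $\nh_t=e_t-gu_{t-1}=e_t+o(W)$, and we have $\Exp e_te_{t-1}=W^2/4$. Hence, with probability at least $1/2$, Condition~\ref{cond:model} and \eqref{eq:fastlearn} hold together with
\[
|g|\asymp W/\sqrt N,\qquad\sum_{t>N}e_t\nh_{t-1}\ge W^2T/5 .
\]

Put $X=g^2W^4T\asymp W^{11}/\sqrt{\log W}$. Let $M$ have the single nonzero coefficient $M^{[0]}=-gW^2/5=o(1)$, so that $M\in\calM$. The error term in \eqref{eq:fastlearn} is $o(X)$, and $J_T(\alg)\ge\sum_te_t^2$. Therefore
\begin{align*}
-o(X)\le\sum_{t>N}\big(f_t(M)-e_t^2\big)&=\sum_{t>N}\Big(2ge_t\ut_{t-1}+\frac{\ut_t^2}{W^2}-2ge_tu_{t-1}+g^2(\ut_{t-1}-u_{t-1})^2\Big)\\
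&\le-\frac{2X}{25}+\frac X{25}+2\sqrt{X\cdot\Reg}+o(X),
\end{align*}
where the third term is bounded by Cauchy--Schwarz. It follows that $\Reg\gtrsim X$.
\end{proof}

\end{document}
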